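\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pg}{P_{\rm grid}}
\newcommand{\Pch}{P_{\rm ch}}
\newcommand{\Pd}{P_{\rm dis}}
\newcommand{\Pv}{P_{\rm pv}}
\newcommand{\PL}{P_{\rm L}}
\newcommand{\Ps}{P_{\rm sol}}
\newcommand{\Pe}{P_{\rm exp}}
\newcommand{\bPch}{\bar P_{\rm ch}}
\newcommand{\bPd}{\bar P_{\rm dis}}
\newcommand{\Emax}{E_{\max}}
\newcommand{\Eref}{E_{\rm ref}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cu}{c^{\uparrow}}
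\newcommand{\cd}{c^{\downarrow}}

\begin{document}

\title{Receding-Horizon Control of Energy Storage Networks: A Necessary and Sufficient Condition for Closed-Loop Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy storage is commonly dispatched by solving a linear program over the next $N$ periods, applying the first action, and solving again. For a single home, Garifi et al.\ showed that this controller does not charge and discharge at once. We determine the networks of lossy batteries on which it is also nearly optimal in closed loop. Call a network bilateral if every efficient edge of its polytope of power deliveries involves only two buses. On a bilateral network, with arbitrary time-varying loads, solar power and nonnegative prices, the controller remains physically realizable and its excess cost per period is at most $\Delta/N$, where $\Delta$ is the value of one full charge of the batteries. Moreover, the excess costs of all horizons $N=1,2,\dots$ add up to at most $\Delta$ per period. Both constants are sharp. On every other network, two batteries and one sequence of data make the controller lose a fixed amount per period for every $N\ge4$. Under DC power flow, the guarantee therefore holds if and only if the network is radial. For stochastic control on scenario trees, the guarantee holds with one battery and fails with two. A terminal state-of-charge constraint can destroy it in a single home.
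\end{abstract}

\begin{IEEEkeywords}
model predictive control, energy storage systems, power networks, linear programming, submodularity
\end{IEEEkeywords}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}ll@{}}
$\alpha,\beta$ & Unit costs of charging and discharging\\
$\bar c$ & Upper bound on marginal supply prices\\
$\Delta$ & Value of one full charge at price $\bar c$\\
$E,\Emax$ & Usable stored energy and its limit\\
$\eta_c,\eta_d,\sigma$ & Charging, discharging and retention factors\\
$N,T$ & Prediction horizon and length of operation\\
$\Pch,\Pd$ & Charging and discharging power\\
$\Pg,\Pe$ & Purchased power and export limit\\
$\PL$ & Load\\
$\Ps,\Pv$ & Available and used solar power\\
$R_N$ & Closed-loop cost minus optimal cost\\
$V_{s,t}(x)$ & Least cost of periods $s+1,\dots,t$ from state $x$\\
$z,\Z$ & Network deliveries and their feasible set
\end{tabular}

\section{Introduction}
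\IEEEPARstart{B}{atteries} let a power system use renewable energy hours or days after it is produced, so their dispatch has to look ahead. In homes, microgrids and wholesale markets, the usual method is model predictive control (MPC) with a linear model of each energy storage system (ESS). An operator who adopts this method needs two assurances. The commands must be ones that a battery can execute, and the resulting operation must cost little more than the best possible schedule.

Garifi, Baker, Christensen and Touri \cite{garifi18} gave the first assurance for a home energy management system (HEMS). They showed that, with nonnegative prices and any positive cost of battery use, the linear program never charges and discharges in the same period. Related exactness conditions appear in \cite{li16,garifi20,altaha,prat25,liu26}. All of these results concern one optimization problem. The controller solves a sequence of such problems, each of which treats the end of its window as the end of operation. It may revise its plan in every period, and every reversal of a lossy battery wastes energy. The choice of horizon is a recognized gap in storage modeling \cite{sioshansi,prat24}, and it is not evident that a long horizon suffices at all.

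In this work we show that the answer depends on one geometric property of the network. When the property holds, the controller of \cite{garifi18} gives both assurances, for any number of batteries and with no terminal condition. When it fails, there are data on which the cost stays bounded away from the optimum however long the horizon is, even though the forecasts are perfect and every command is realizable.

Section~\ref{sec:prior} reviews existing guarantees and lists our contributions. Section~\ref{sec:model} defines the network and the controller. Section~\ref{sec:main} proves the main results. Section~\ref{sec:examples} gives examples that can be solved in closed form, and Section~\ref{sec:conclusion} concludes.

\section{Existing Horizon Guarantees}\label{sec:prior}
One line of work looks for a \emph{forecast horizon}, a window so long that later data cannot change the first decision \cite{cruise,prat24}. Prat et al.\ \cite{prat24} give an exact test for a given window and discuss its extension to networks. They also show that no forecast horizon need exist when prices stay within the band created by round-trip losses. For that case they bound the loss from one decision, assuming that all later decisions are optimal.

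A second line bounds the closed-loop cost of general MPC schemes. It assumes turnpike or strict dissipativity properties \cite{gruene13,gruene20}, or decaying sensitivity of the optimal plan to distant data \cite{lin22}. The example in \cite{prat24} shows that storage programs need not have such decay. In general, MPC can be suboptimal for arbitrarily long horizons \cite{mueller}. One can then change the controller, by committing to several actions \cite{mueller} or by discounting \cite{schwenkel}. Online storage algorithms \cite{qin,chau} also obtain their bounds with different controllers.

The closest result is due to Lin, Liu, Wierman and Andrew \cite{lin12}, for server provisioning with switching costs. They prove that receding-horizon control is $(1+O(1/N))$-competitive with identical servers, and that it need not improve with $N$ when servers differ. To our knowledge, no bound of this kind was known for networks of heterogeneous lossy batteries, and neither was a criterion for when one exists. Our contributions are as follows.
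\begin{itemize}
\item We prove that MPC is asymptotically optimal for all data \emph{if and only if} the network is bilateral. Transport networks with losses are bilateral on any graph. A DC power flow network is bilateral exactly when it is radial.
\item On bilateral networks we prove non-simultaneous operation and the sharp bound $\Delta/N$ on the loss per period. We also prove that the losses are \emph{summable over all horizons}, which gives the rate $o(1/N)$ for stationary data.
\item We bound the effect of load and solar forecast errors. For stochastic models, which \cite{garifi18} left as future work, we show that the cost guarantee holds with one battery and fails with two.
\end{itemize}

Several of our tools are classical. Substitution effects in network flows were studied by Granot and Veinott \cite{granot}, and the lattice argument is that of Topkis \cite{topkis}. The relation between edge directions and submodularity in Lemma~\ref{lem:net}(a) is known \cite{fujishige,baldwin}. Monotonicity in the horizon is familiar for a single inventory \cite{morton}, and bounding a policy by differences of value functions goes back to Odoni \cite{odoni}. Lemma~\ref{lem:repair} is a one-period network version of the exchange argument in \cite{garifi18}.

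\section{Problem Formulation}\label{sec:model}
There are $n$ buses and $T$ periods of unit length. Each bus may have a load, a solar array and a battery. Powers, energies and battery parameters are vectors in $\R^n$. Products, inequalities, $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$ and $x^+=x\vee0$ are taken entrywise, and $x\cdot y$ is the inner product. The constraints of period $t$ are
\begin{subequations}\label{eq:model}
\begin{align}
&E^{(t)}=\sigma E^{(t-1)}+\eta_c\Pch^{(t)}-\eta_d\Pd^{(t)},\label{eq:soc}\\
&\PL^{(t)}=\Pg^{(t)}+\Pv^{(t)}+\Pd^{(t)}-\Pch^{(t)}+z^{(t)},\label{eq:bal}\\
&0\le E^{(t)}\le\Emax,\qquad z^{(t)}\in\Z_t,\\
&0\le\Pch^{(t)}\le\bPch^{(t)},\qquad 0\le\Pd^{(t)}\le\bPd^{(t)},\\
&0\le\Pv^{(t)}\le\Ps^{(t)},\qquad \Pg^{(t)}\ge-\Pe^{(t)}.
\end{align}
\end{subequations}
Loads and limits are finite and nonnegative, $0<\sigma\le1$, and $0<\eta_c<1<\eta_d$. The cost of period $t$ is
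\begin{equation}\label{eq:cost}
\sum_{b=1}^n C_b^{(t)}\big(P^{(t)}_{{\rm grid},b}\big)+\alpha\cdot\Pch^{(t)}+\beta\cdot\Pd^{(t)},
\end{equation}
where $\alpha,\beta\ge0$ and each $C_b^{(t)}$ is convex and piecewise linear with slopes in $[0,\bar c]$. This function may describe a tariff, local generators, or load shedding.

The entry $z_b$ is the net power that the network delivers to bus $b$. A \emph{network} is a polytope $\Z\subset\R^n$ that contains $0$ and creates no energy, meaning that $\one\cdot z\le0$ on $\Z$. Leaving the batteries idle and buying the load locally is always feasible. The HEMS of \cite{garifi18} is the case $n=1$, $\Z=\{0\}$, $\sigma=1$, with linear prices and with energy measured from its lower limit.

\begin{definition}
An edge of $\Z$ is \emph{efficient} if it is the set of maximizers of $\pi\cdot z$ over $\Z$ for some $\pi>0$. The network is \emph{bilateral} if the direction of every efficient edge has at most two nonzero entries.
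\end{definition}

For example, in a transport model a line from $k$ to $l$ with capacity $F$ and efficiency $\gamma\le1$ contributes the segment from $0$ to $F(\gamma e_l-e_k)$, where $e_k$ is a unit vector. The network is the Minkowski sum of these segments. Each of its edges is parallel to one of them, so it is bilateral. Several batteries at one site are modeled as buses joined by lossless lines.

Given a state $0\le x\le\Emax$ and times $s\le t$, let $(\mathcal P_{s,t})$ be the linear program that minimizes the sum of \eqref{eq:cost} over periods $s+1,\dots,t$, subject to \eqref{eq:model} and $E^{(s)}=x$. Its value is $V_{s,t}(x)$, with $V_{s,s}=0$. As in \cite{garifi18}, it has no terminal cost or terminal constraint.

In period $s+1$, \emph{MPC with horizon $N$} solves $(\mathcal P_{s,\min(s+N,T)})$ from the current state and applies the first action of any optimal plan. Until Section~\ref{sec:unc}, the data in this window are known exactly. Let $J_N$ be the total cost incurred, and put
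\begin{gather*}
R_N=J_N-V_{0,T}(E^{(0)}),\\
\val(x)=\bar c\sum_b x_b/\eta_{d,b},\qquad \Delta=\val(\Emax).
\end{gather*}
Thus $R_N\ge0$ is the loss against a schedule that knows all $T$ periods in advance. All our bounds hold however ties between optimal plans are broken.

\section{Closed-Loop Behavior}\label{sec:main}
We first show that surplus energy is harmless on a bilateral network. This lets us work with nonnegative multipliers, which yield the cost guarantee. We then prove the converse.

\subsection{Non-Simultaneous Operation}
Let $h(\pi)=\max_{z\in\Z}\pi\cdot z$ and $\Z^\downarrow=\Z-\R^n_+$.

\begin{lemma}\label{lem:net}
Let $\Z$ be bilateral.

(a) $h(\pi\vee\pi')+h(\pi\wedge\pi')\le h(\pi)+h(\pi')$ for all $\pi,\pi'\ge0$.

(b) For each $w\in\Z^\downarrow$ there is $z\in\Z$ with $w\le z\le w^+$.
\end{lemma}

\begin{proof}
(a) Where the maximizing vertex is unique, it is the gradient of $h$. Fix $i\ne j$. Almost every line parallel to $e_j$ misses the normal cones of faces of dimension at least two, and meets those of edges only at isolated points. As $\pi_j$ increases along such a line in the positive orthant, the maximizing vertex changes by steps $d$ along efficient edges, with $d_j>0$. At such a step $\pi\cdot d=0$ and $d$ has at most two nonzero entries, so $d_i\le0$. Hence $\partial h/\partial\pi_i$ is nonincreasing along the line. By integration in $\pi_i$ and continuity, $h$ has decreasing differences in each pair of coordinates on $\R^n_+$. On a product of intervals this is equivalent to (a) \cite{topkis}.

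(b) Let $v$ maximize $\one\cdot v$ subject to $v\in\Z^\downarrow$ and $w\le v\le w^+$. The optimality conditions of this linear program give $\pi\ge0$ such that $\pi\cdot v=h(\pi)$, and $\pi_b\ge1$ whenever $v_b<w_b^+$. Take $z\in\Z$ with $z\ge v$. Then $\pi\cdot z=h(\pi)$, and $z_b=v_b$ whenever $\pi_b>0$. Since $h(\one)=0$ and $h\ge0$, part (a) gives
\[
(\pi\vee\one)\cdot z\le h(\pi\vee\one)\le h(\pi)=\pi\cdot z.
\]
Thus $\sum_{b:\pi_b<1}(1-\pi_b)z_b\le0$. Every index in this sum has $z_b\ge v_b=w_b^+\ge0$, which forces $z_b=v_b=0$. Therefore $z=v$.
\end{proof}

Call an action or a plan \emph{relaxed} if it satisfies \eqref{eq:model} with ``$=$'' replaced by ``$\le$'' in \eqref{eq:soc} and \eqref{eq:bal}. A relaxed plan may discard energy at any battery or bus.

\begin{lemma}\label{lem:repair}
Let $\Z_t$ be bilateral. Suppose that a relaxed action in period $t$ leads from $x$ to $y$, and let $x\le x'\le\Emax$. Then an action that satisfies \eqref{eq:model}, and costs no more, leads from $x'$ to some $y'\ge y$.
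\end{lemma}

\begin{proof}
Consider the tuples $(\Pg,\Pv,\Pch,\Pd)$ that lie between their lower limits and their values in the given action, and that satisfy
\begin{align*}
y'&:=\sigma x'+\eta_c\Pch-\eta_d\Pd\ge y,\\
w&:=\PL+\Pch-\Pd-\Pg-\Pv\in\Z^\downarrow.
\end{align*}
This set is compact and contains the given tuple. Choose a member with the least sum of entries. It costs no more than the given action, because \eqref{eq:cost} is nondecreasing.

Take $z$ from Lemma~\ref{lem:net}(b). If $w_b<z_b$, then $w_b<0$, so one of $\Pd,\Pg,\Pv$ is positive at bus $b$. Lowering it slightly preserves $w\le z$ and $y'\ge y$, contrary to minimality. Hence $w=z\in\Z_t$, which is \eqref{eq:bal}.

If $y'_b>y_b$, then $\Pch$ is zero at bus $b$, since otherwise it could be lowered. So for each $b$, either $y'_b=y_b$ or $y'_b\le x'_b$. It follows that $0\le y'\le\Emax$.
\end{proof}

Applying the lemma period by period shows that, on bilateral networks, $V_{s,t}$ is nonincreasing and equals the optimal value over relaxed plans.

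\begin{proposition}\label{prop:exact}
If every $\Z_t$ is bilateral and $\alpha+\beta>0$, then no optimal plan of $(\mathcal P_{s,t})$ charges and discharges a battery in the same period.
\end{proposition}

\begin{proof}
Otherwise, lower both powers by their minimum and keep all other variables. The balance \eqref{eq:bal} is unchanged, and the right side of \eqref{eq:soc} increases because $\eta_d>\eta_c$. The result is a relaxed plan that costs strictly less than $V_{s,t}(x)$, which is impossible.
\end{proof}

\subsection{Cost Guarantees on Bilateral Networks}
Each time the window advances, the controller takes on one more period. The resulting change in its optimal value is
\[
D_{s,t}(x)=V_{s,t}(x)-V_{s,t-1}(x),\qquad s<t.
\]
The next lemma bounds this change without any knowledge of the state that the closed loop has reached.

\begin{lemma}\label{lem:mono}
If every $\Z_t$ is bilateral, then for all states $x$ and all $s\le r<t$,
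\begin{gather}
D_{s,t}(x)\le D_{r,t}(0),\label{eq:mono}\\
V_{s,t}(0)\le V_{s,t}(x)+\val(x).\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
We first show that $D_{s,t}$ is nonincreasing in $x$. This is already known for $t=s+1$, so let $t>s+1$. In the relaxed problem, attach multipliers $\lambda^{(\tau)}\ge0$ to \eqref{eq:soc} and $\mu^{(\tau)}\ge0$ to \eqref{eq:bal}, and collect them in a vector $\xi$. Linear programming duality gives
\[
V_{s,t}(x)=\max_{\xi\ge0}\ \big[\Gamma_t(\xi)-\langle\xi,x\rangle\big],
\]
where $\langle\xi,x\rangle=\lambda^{(s+1)}\cdot(\sigma x)$ and, with $\lambda^{(t+1)}=0$,
\begin{align*}
\Gamma_t(\xi)=\sum_{\tau=s+1}^{t}\Big[&\sum_b\psi_b^{(\tau)}(\mu_b^{(\tau)})-h_\tau(\mu^{(\tau)})\\
&-\bPch^{(\tau)}\cdot(\eta_c\lambda^{(\tau)}-\mu^{(\tau)}-\alpha)^+\\
&-\bPd^{(\tau)}\cdot(\mu^{(\tau)}-\eta_d\lambda^{(\tau)}-\beta)^+\\
&-\Emax\cdot(\sigma\lambda^{(\tau+1)}-\lambda^{(\tau)})^+\Big].
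\end{align*}
Here $h_\tau$ is the function $h$ of $\Z_\tau$. Omitting the bus and period,
\[
\psi(\mu)=\mu(\PL-\Ps)+\inf_{g\ge-\Pe}\big(C(g)-\mu g\big).
\]
Each $\psi$ depends on one coordinate. A function $-(au-a'u'-a'')^+$ with $a,a'\ge0$ is supermodular in $(u,u')$, and $-h_\tau$ is supermodular by Lemma~\ref{lem:net}(a). Therefore
\begin{equation}\label{eq:super}
\Gamma_t(\xi\vee\zeta)+\Gamma_t(\xi\wedge\zeta)\ge\Gamma_t(\xi)+\Gamma_t(\zeta).
\end{equation}
If the multipliers of period $t$ vanish, then $\Gamma_t=\Gamma_{t-1}+K$, with the finite constant $K=\sum_b\psi_b^{(t)}(0)$.

Let $x\le x'$. Let $\xi$ be optimal for $V_{s,t}(x')$, and let $\zeta$ be optimal for $V_{s,t-1}(x)$, extended by zeros in period $t$. Since $\xi\ge0$, the vector $\xi\wedge\zeta$ also vanishes in period $t$. Comparing coordinates gives
\[
\langle\xi\vee\zeta,x\rangle+\langle\xi\wedge\zeta,x'\rangle\le\langle\xi,x'\rangle+\langle\zeta,x\rangle.
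\]
Use $\xi\vee\zeta$ as a dual candidate for $V_{s,t}(x)$ and $\xi\wedge\zeta$ for $V_{s,t-1}(x')$. Together with \eqref{eq:super}, this yields
\[
V_{s,t}(x)+V_{s,t-1}(x')\ge V_{s,t}(x')+V_{s,t-1}(x),
\]
that is, $D_{s,t}(x')\le D_{s,t}(x)$.

Now follow an optimal plan for $V_{s,t-1}(x)$ until time $r$, reaching a state $y$, and continue optimally until $t$. This shows that $D_{s,t}(x)\le D_{r,t}(y)\le D_{r,t}(0)$.

For \eqref{eq:lip}, run an optimal plan for $x$ starting from empty batteries. Whenever a state would become negative, cut the discharge just enough and buy the missing power. The gap between the two trajectories of battery $b$ starts at $x_b$, stays nonnegative and never grows. It shrinks by $\eta_{d,b}$ for each unit cut. Hence at most $x_b/\eta_{d,b}$ extra units are bought at bus $b$.
\end{proof}

\begin{proposition}\label{prop:main}
Let every $\Z_t$ be bilateral, and let $\tilde E^{(s)}$ be the states of an optimal plan for all $T$ periods. There are numbers $U_1\ge U_2\ge\dots\ge0$, depending only on the data and the initial state, such that $R_N\le U_N$ and
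\begin{equation}\label{eq:sumU}
\sum_{N\ge1}U_N\le\sum_{s=1}^{T-1}\val(\tilde E^{(s)}).
\end{equation}
In particular,
\begin{equation}\label{eq:bounds}
R_N\le\frac{(T-1)\Delta}{N}\quad\text{and}\quad\sum_{N\ge1}R_N\le(T-1)\Delta.
\end{equation}
\end{proposition}

\begin{proof}
Put $f(0,t)=V_{0,t}(E^{(0)})$ and $f(s,t)=V_{s,t}(0)$ for $s\ge1$. Let $m(s,t)=f(s,t)-f(s,t-1)$, and define
\begin{equation}\label{eq:U}
U_N=\sum_{t=N+1}^{T}\big[m(t-N,t)-m(0,t)\big].
\end{equation}
By \eqref{eq:mono}, $m(s,t)$ is nondecreasing in $s$. So the $U_N$ are nonnegative and nonincreasing. If $N\ge T$, then $R_N=U_N=0$.

Let $N<T$. Consider the cost already incurred plus the optimal value of the remaining window. This quantity starts at $f(0,N)$ and ends at $J_N$. Applying the first action of an optimal plan leaves it unchanged. Appending period $t$ adds $D_{t-N,t}(E^{(t-N)})$, where $E^{(t-N)}$ is the closed-loop state. By \eqref{eq:mono},
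\[
J_N\le f(0,N)+\sum_{t=N+1}^T m(t-N,t).
\]
Subtracting $f(0,T)=f(0,N)+\sum_{t=N+1}^T m(0,t)$ gives $R_N\le U_N$.

Next sum \eqref{eq:U} over $N$ and substitute $s=t-N$. The inner sums telescope:
\begin{align*}
\sum_{N\ge1}U_N&=\sum_{s=1}^{T-1}\sum_{t=s+1}^{T}\big[m(s,t)-m(0,t)\big]\\
&=\sum_{s=1}^{T-1}\big[f(0,s)+f(s,T)-f(0,T)\big].
\end{align*}
Splitting the optimal plan at time $s$ gives $f(0,T)\ge f(0,s)+V_{s,T}(\tilde E^{(s)})$. By \eqref{eq:lip}, the term with index $s$ is therefore at most $\val(\tilde E^{(s)})\le\Delta$. Finally, $NU_N\le U_1+\dots+U_N$.
\end{proof}

The right side of \eqref{eq:sumU} counts only the energy that the optimal plan stores, so unused capacity does not weaken the guarantee.

\begin{remark}
Suppose that the data form a bounded stationary random sequence and $E^{(0)}=0$. Then $m_N=\Ex\,m(t-N,t)$ does not depend on $t$ and decreases to a limit $m_\infty$. By \eqref{eq:U}, $\Ex U_N/T$ tends to $u_N=m_N-m_\infty$. The $u_N$ are nonincreasing and, by Fatou's lemma, sum to at most $\Delta$. The expected long-run loss per period is therefore $o(1/N)$, with no mixing assumption. By comparison, planning in consecutive blocks of $N$ periods, each from empty batteries, loses exactly $(u_1+\dots+u_N)/N$ per period. That is of order $1/N$ unless it is zero.
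\end{remark}

\subsection{Failure on All Other Networks}\label{sec:converse}
Along an efficient edge with three or more nonzero entries, two buses gain or lose power together. We use this to create a demand for stored energy that appears at the end of the window and vanishes when the window advances. Prices within the round-trip band, as in \cite{prat24}, transmit this demand to the first period.

In this subsection, $\sigma=1$ and the parameters $\eta_c,\eta_d,\alpha,\beta$ are scalars common to both batteries. Energy bought at price $c>0$ breaks even when it is sold at
\[
\kappa(c)=\beta+\frac{\eta_d}{\eta_c}(c+\alpha)>c.
\]

\begin{lemma}\label{lem:taker}
Suppose that a battery can fill or empty in one period, and trades freely at prices $c_t>\beta$ until period $u$. Define
\[
\omega_u=\beta,\qquad \omega_{t-1}=\operatorname{median}\{c_t,\omega_t,\kappa(c_t)\}.
\]
In period $t$, every optimal schedule fills the battery if $\omega_t>\kappa(c_t)$ and empties it if $\omega_t<c_t$. Otherwise idling is optimal, and uniquely so if $c_t<\omega_t<\kappa(c_t)$. No optimal schedule charges and discharges at once.
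\end{lemma}

\begin{proof}
We show by backward induction that the least cost after period $t$ is a constant minus $(\omega_t-\beta)E^{(t)}/\eta_d$. This holds for $t=u$. Given it for $t$, put $q=\eta_c\Pch/\eta_d$. The action in period $t$ minimizes
\[
(\kappa(c_t)-\omega_t)\,q+(\omega_t-c_t)\Pd
\]
subject to $0\le E^{(t-1)}+\eta_d(q-\Pd)\le\Emax$. Lowering $q$ and $\Pd$ equally is a strict improvement, so one of them is zero. The signs of the two coefficients give the stated actions. Substituting these actions gives the formula for $\omega_{t-1}$.
\end{proof}

\begin{proposition}\label{prop:converse}
Let $\Z$ be a network that is not bilateral, and fix any $\eta_c,\eta_d,\alpha,\beta$. There are two initially empty batteries, a bounded infinite sequence of loads, solar powers and positive linear prices, and a constant $\rho>0$, such that on $\Z$
\[
R_N\ge\rho\,(T-N-10)
\]
for every $N\ge4$ and every $T$ divisible by six. All plans computed by the controller are non-simultaneous.
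\end{proposition}

\begin{proof}
\emph{Step 1: The data.} Some $\pi>0$ exposes an edge whose direction has at least three nonzero entries. Two of them have the same sign. So we can write the endpoints as $\bar z$ and $\bar z-d$, with $d_i,d_j>0$ for some $i\ne j$.

Place battery A at bus $i$ and battery B at bus $j$, with capacities $\eta_dd_i$ and $\eta_dd_j$. Their power limits are just large enough to fill or empty them in one period. Fix $c_0>\beta$, and scale $\pi$ so that $\pi_i,\pi_j>\kappa(c_0)$. Choose $\eps>0$ so small that, with $\eps'=\eps d_i/d_j$,
\begin{gather*}
\kappa(\pi_i)>\pi_i+\eps,\qquad \pi_j-2\eps'>\kappa(c_0),\\
\kappa(\pi_j-2\eps')>\pi_j+\eps',
\end{gather*}
and so that $\pi'=\pi+\eps e_i-\eps'e_j$ exposes the same edge. The last requirement can be met because $\pi'\cdot d=0$.

Choose a strictly increasing sequence $\cu_t$ and a strictly decreasing sequence $\cd_t$ with
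\[
\pi_i<\cd_t\le\pi_i+\tfrac{\eps}{4},\qquad
\pi_i+\tfrac{\eps}{2}\le\kappa(\cu_t)\le\pi_i+\tfrac{3\eps}{4}.
\]
Then $c_0<\cu_t<\pi_i$. Divide time into cycles of six periods, called phases $1,\dots,6$. Exports are not allowed. The supply price is $\pi_b$ at each bus $b\ne i,j$, and is given by Table~\ref{tab:prices} at $i$ and $j$.

\begin{table}[t]
\centering
\caption{Supply Prices in Proposition~\ref{prop:converse}}\label{tab:prices}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cccccc}
Phase&1&2&3&4&5&6\\\hline
Bus $i$&$\cu_t$&$\cd_t$&$\pi_i+\eps$&$\cu_t$&$\cd_t$&$\pi_i$\\
Bus $j$&$c_0$&$c_0$&$\pi_j$&$\pi_j-2\eps'$&$\pi_j-2\eps'$&$\pi_j+\eps'$
\end{tabular}
\end{table}

In phase 3, each bus $b\in\{i,j\}$ has load $\bar z_b^+$ and solar power $(-\bar z_b)^+$, so its net load is $\bar z_b$. At all other bus--period pairs there is no solar power, and the load is a constant greater than anything the network and a battery can deliver together.

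\emph{Step 2: Multipliers.} Call a window \emph{open} if it ends in phase 3, 4 or 5, and \emph{closed} otherwise. Windows that end at $T$ are closed. In an open window, let $\tau$ be the last period of phase 3. Since $N\ge4$, the window also contains $\tau-1$. In any window, every other period of phase 3 is followed by the rest of its cycle, and we call it \emph{regular}.

Price the balance \eqref{eq:bal} at $\mu=\pi$ in regular periods, at $\mu=\pi'$ in period $\tau$, and at the supply prices in all other periods. These multipliers are positive and never exceed the supply prices. The Lagrangian separates into purchases, solar use, deliveries, and two batteries that trade at the prices $\mu_i$ and $\mu_j$. We apply Lemma~\ref{lem:taker} to each battery.

For B, no $\omega_t$ exceeds its highest price $\pi_j+\eps'$. Going backward, $\omega$ takes this value at phase 6 and keeps it through phases 5, 4 and 3. So B idles in regular periods. In an open window, $\omega_\tau\le\pi_j-2\eps'$ and $\omega_{\tau-1}=\pi_j-\eps'>\kappa(c_0)$. So B is full after period $\tau-1$ and delivers $d_j$ in period $\tau$.

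For A, every price $c_t=\mu_i^{(t)}$ with $t\ne\tau$ satisfies
\begin{equation}\label{eq:band}
c_t\le\pi_i+\tfrac{\eps}{4},\qquad \kappa(c_t)\ge\pi_i+\tfrac{\eps}{2}.
\end{equation}
In a closed window ending at $u$, the recursion therefore gives
\begin{equation}\label{eq:closed}
\omega_t=\max_{t<r\le u}c_r\qquad(t<u).
\end{equation}
In an open window, A empties in period $\tau$, and
\begin{equation}\label{eq:open}
\omega_t=\min\Big\{\pi_i+\eps,\ \min_{t<r<\tau}\kappa(c_r)\Big\}\qquad(t<\tau).
\end{equation}
In both cases $\pi_i<\omega_t<\kappa(\pi_i)$ in regular periods, so A idles there.

\emph{Step 3: The multipliers are optimal.} From any initial state, we complete these battery schedules to a feasible plan that minimizes the Lagrangian. Use all solar power.
\begin{itemize}
\item In a regular period, take $z=\bar z$. Buses $i$ and $j$ then balance without purchases.
\item In period $\tau$, take $z=\bar z-d$. Battery B covers the deficit $d_j$. Battery A delivers at most $d_i$, and bus $i$ buys the rest of its deficit.
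\item In every other period, take any maximizer of $\mu\cdot z$.
\end{itemize}
All remaining balances are met by purchases, which are nonnegative because the loads there are large. Purchases occur only where the supply price equals $\mu$. Hence this plan minimizes the Lagrangian, and so does every optimal plan of the window. In particular, every optimal plan obeys Lemma~\ref{lem:taker} and is non-simultaneous.

\emph{Step 4: The closed loop.} Suppose that the current period $t$ has phase 1 or 4 and its window is open. The price $\cu_t$ is lower than all later prices of A, so \eqref{eq:open} gives $\omega_t>\kappa(\cu_t)$, and A fills. Suppose instead that $t$ has phase 2 or 5 and its window is closed. Then $\cd_t$ is higher than all later prices, and A empties by \eqref{eq:closed}.

Of two full-length windows that start three periods apart, exactly one is open. So in each of the first $k=\lfloor(T-N+1)/6\rfloor$ cycles, A is full after one fixed phase and empty after another. It passes from empty to full at least $k-1$ times. Its charging powers thus satisfy
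\[
Q:=\frac{\eta_c}{\eta_d}\sum_t P^{(t)}_{{\rm ch},i}\ge(k-1)d_i.
\]

The whole interval $1,\dots,T$ is a closed window, and Step 3 applies to it. The cost of the closed-loop plan equals its Lagrangian. Each part of the Lagrangian is at least its minimum, and the minimum for A is at most zero. Hence $R_N$ is at least the trading cost of A at the prices $\mu_i$. Battery A delivers at most $Q$ in total, so \eqref{eq:band} gives
\[
R_N\ge\big(\pi_i+\tfrac{\eps}{2}-\beta\big)Q-\big(\pi_i+\tfrac{\eps}{4}-\beta\big)Q=\tfrac{\eps}{4}Q.
\]
Since $k-1\ge(T-N-10)/6$, the claim holds with $\rho=\eps d_i/24$.
\end{proof}

Adding binary variables to forbid simultaneous operation would not change any of these plans, so it would not remove the loss. The drift in $\cu_t$ and $\cd_t$ only breaks ties and may be arbitrarily slow. Propositions~\ref{prop:main} and~\ref{prop:converse} together prove our main result.

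\begin{theorem}\label{thm:main}
For a network $\Z$, the following are equivalent.
\begin{enumerate}
\item $\Z$ is bilateral.
\item The bounds \eqref{eq:bounds} hold for all batteries and all data on $\Z$.
\item For all batteries and every bounded infinite data sequence on $\Z$,
\[
\lim_{N\to\infty}\limsup_{T\to\infty}R_N/T=0.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dc}
Consider DC power flow on a connected simple graph, with positive reactances and finite positive line limits. The statements in Theorem~\ref{thm:main} hold if and only if the graph is a tree.
\end{corollary}

\begin{proof}
On a tree, DC power flow is a lossless transport model, so it is bilateral.

Suppose that the graph has a cycle. The polytope $\Z$ has full dimension in the hyperplane $\one\cdot z=0$. A transfer between two buses of the cycle puts no flow on any bridge. Since $\Z$ is bounded, some facet must come from the limit of a line $kl$ that is not a bridge.

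By symmetry of the network Laplacian, the flow on $kl$ is proportional to $\varphi\cdot z$, where $\varphi$ is the angle vector of a unit transfer from $k$ to $l$. This vector is largest at $k$ and smallest at $l$, and $\varphi_k>\varphi_l$. At every other bus it is a weighted average of the neighboring values. If $\varphi$ took only two values, a path from $k$ to $l$ avoiding $kl$ would contain a line whose ends have different values. One of those ends lies outside $\{k,l\}$, which contradicts the averaging property. So $\varphi$ takes at least three values.

The edges of the facet span the space $\{d:\one\cdot d=\varphi\cdot d=0\}$, of dimension $n-2$. Its vectors with at most two nonzero entries are multiples of $e_a-e_b$ with $\varphi_a=\varphi_b$. These span a space of dimension at most $n-3$. Hence some edge has at least three nonzero entries. It is efficient, because any multiple of $\one$ can be added to a vector that exposes it.
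\end{proof}

\subsection{Guarantees Under Uncertainty}\label{sec:unc}
First suppose that the controller knows the current load and solar power, and uses nonnegative forecasts of them for the rest of the window. Let $W$ be the sum of the absolute values of all forecast revisions, over all buses and periods, from the time a period enters the window until its true values are known.

\begin{proposition}\label{prop:forecast}
On bilateral networks, this controller satisfies
\[
R_N\le\lfloor(T-1)/N\rfloor\Delta+\bar c\,W.
\]
\end{proposition}

\begin{proof}
Let $\Psi$ be the cost incurred plus the optimal value of the current window. Cut the periods up to the end of that window into blocks at the multiples of $N$. Let $\Phi$ be the sum of $f$ over these blocks, with $f$ as in Proposition~\ref{prop:main}. Both quantities are evaluated with the latest data, and initially $\Psi=\Phi$.

Applying an action changes neither quantity. Appending period $t$ adds $D_{t-N,t}(E^{(t-N)})$ to $\Psi$. It adds $D_{r,t}(0)$ to $\Phi$, where $r$ is the multiple of $N$ with $t-N\le r<t$. By \eqref{eq:mono}, $\Psi-\Phi$ does not increase.

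Raising one load by $\delta$, or lowering one solar forecast by $\delta$, changes any optimal value by an amount in $[0,\bar c\delta]$. The upper bound follows by buying the difference, and the lower bound follows from the relaxed problem. So a revision of size $\delta$, in either direction, raises $\Psi-\Phi$ by at most $\bar c\delta$.

At the end, $J_N\le\Phi+\bar cW$. Splitting an optimal plan at the block boundaries and using \eqref{eq:lip} gives $\Phi\le V_{0,T}(E^{(0)})+\lfloor(T-1)/N\rfloor\Delta$.
\end{proof}

Next let the data follow a finite scenario tree with positive probabilities, each period being revealed before its action is chosen. \emph{Stochastic MPC} minimizes the expected cost of the window over nonanticipative policies and applies the first action. Here $R_N$ is its expected loss against the best nonanticipative policy for all $T$ periods.

\begin{proposition}\label{prop:stoch}
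For stochastic MPC on bilateral networks:

(a) Proposition~\ref{prop:exact} holds for any number of batteries.

(b) The bounds \eqref{eq:bounds} hold if there is one battery.

(c) With two batteries joined by one lossless line, there are a data process and $\rho>0$ with $R_N\ge\rho(T-N-10)$ for every $N\ge6$ and every $T$ divisible by six.
\end{proposition}

\begin{proof}
(a) Lemma~\ref{lem:repair} uses no future data, so it applies node by node. The proof of Proposition~\ref{prop:exact} is unchanged.

(b) Let $V_{s,t}$ be the optimal conditional expected cost at a node of depth $s$. Then
\[
V_{s-1,t}(x)=\Ex\min_{0\le y\le\Emax}\big[\phi_s(y-\sigma x)+V_{s,t}(y)\big].
\]
The expectation is over the child nodes, and the convex function $\phi_s$ is the least cost of period $s$ for a given net addition to the battery.

We show by backward induction on $s$ that $D_{s,t}$ is nonincreasing. This holds for $s=t-1$ by Lemma~\ref{lem:repair}. Let $x<x'$. At a child node, let $y$ be optimal for $(x,t)$ and $y'$ for $(x',t-1)$. Use $y\vee y'$ for $(x',t)$ and $y\wedge y'$ for $(x,t-1)$. If $y\le y'$, the total cost does not increase, by the induction hypothesis. If $y>y'$, it does not increase, by convexity of $\phi_s$. Taking expectations completes the induction.

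As in Lemma~\ref{lem:mono}, it follows that $D_{s,t}(x)$ is at most the conditional expectation of $D_{r,t}(0)$. The proof of \eqref{eq:lip} is nonanticipative. The proof of Proposition~\ref{prop:main} now applies with $f$ replaced by its expectation.

(c) We adapt Proposition~\ref{prop:converse}. Let both batteries have capacity $\eta_d$, let the line have limit $1$, and put $\pi_i=\pi_j=p$. Choose $c_0>\beta$, $p$ and $\eps$ with
\[
\kappa(c_0)<p-\eps,\qquad \kappa(p-\eps)>p+5\eps.
\]
An independent fair coin is revealed in each phase 3. On heads, the loads of that period are $1$ at $i$ and $0$ at $j$, and both supply prices are $p+2\eps$. On tails, both prices are $p$. All other loads are large, and there is no solar power. Outside phase 3, bus $i$ has the prices of Table~\ref{tab:prices}. Bus $j$ has price $c_0$ in phase 1, $p+2\eps$ in phase 2, and $p-\eps$ in phases 4 and 5. Its price in phase 6 is $p-\eps$ after heads and $p+5\eps$ after tails.

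Take $\mu=(p,p)$ in regular periods and the supply prices otherwise. Lemma~\ref{lem:taker} holds with the same proof when $\omega_{t-1}$ is the conditional expectation of the median.

In a cycle that is completed within the window, B has $\omega=p+5\eps/2$ after phase 2. It therefore fills in phase 1, idles in phase 2, and empties in phase 3 on heads, which covers the load. In the last cycle of an open window, B has $\omega=p+\eps$ after phase 2, so it empties in phase 2. On heads, the load in period $\tau$ is then covered by A and by purchases.

For A, \eqref{eq:closed} is unchanged. In \eqref{eq:open}, $\pi_i+\eps$ is replaced by a number in $[p+\eps,p+9\eps/8]$. So A again idles in regular periods. Step 3 now applies, provided B is full whenever a window starts in phase 2 or 3. Since $N\ge6$, every window completes the current cycle, and this proviso holds along the closed loop by induction. Step 4, with expected costs, gives $\rho=\eps/24$.
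\end{proof}

Table~\ref{tab:summary} collects these results and the one in Section~\ref{sec:terminal}.

\begin{table}[t]
\centering
\caption{Worst-Case Long-Run Loss per Period}\label{tab:summary}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|l|l|}
\hline
Network&Batteries&Controller&Loss\\\hline
Bilateral&Any&MPC&$\le\Delta/N$, summable\\\hline
Any other&2&MPC&Does not vanish\\\hline
Bilateral&1&Stochastic MPC&$\le\Delta/N$, summable\\\hline
One line&2&Stochastic MPC&Does not vanish\\\hline
One home&1&Terminal constraint&Does not vanish\\\hline
\end{tabular}
\end{table}

\section{Examples: ESS Operation}\label{sec:examples}
The following examples have $\sigma=1$, linear prices and no exports.

\subsection{A Three-Bus Loop}
Take a triangle with equal reactances and line limits of 1~kW. Then $\Z$ is the hexagon given by $\one\cdot z=0$ and $|z_a-z_b|\le3$. The prices $\pi=(0.14,0.12,0.13)$, in \$/kWh, expose the edge with $\bar z=(2,-1,-1)$ and $d=(1,1,-2)$. Use the parameters $\eta_c=1/\eta_d=0.95$, $\alpha=0.001$ and $\beta=0$ from \cite{garifi18}.

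The conditions in Proposition~\ref{prop:converse} hold with $i=1$, $j=2$, $\eps=0.004$, $c_0=0.08$, $\cu_t\in[0.1272,0.1280]$ and $\cd_t\in(0.140,0.141]$. With hourly periods, the optimal schedule never uses the battery at bus 1. MPC fills and empties it four times a day, at a loss, whether it looks four hours or a year ahead.

\subsection{Sharpness in a Single Home}
Take one initially empty battery, the constant price $\bar c$, a small $\alpha>0$, and cycles of $M+1$ periods. The first period of a cycle has solar power $\Emax/\eta_c$ and the last has load $\Emax/\eta_d$. There is no other load or solar power. If $N\le M$, the controller sees no use for the solar energy and curtails it. Over whole cycles,
\[
R_N=\frac{T}{M+1}\Big(\Delta-\frac{\alpha\Emax}{\eta_c}-\frac{\beta\Emax}{\eta_d}\Big),\qquad N\le M.
\]
Letting $\alpha,\beta\to0$ and $M\to\infty$ shows that neither constant in \eqref{eq:bounds} can be reduced.

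No controller with the same preview can improve the order $1/N$. Take $\alpha=\beta=0$ and cycles of $N+2$ periods. The price is $\bar c\eta_c/(2\eta_d)$ in the first period and $\bar c$ afterward. With probability $1/2$, independently in each cycle, a load $\Emax/\eta_d$ arrives in period $N+1$. Otherwise that period has solar power $\Emax/\eta_c$, and the load arrives in period $N+2$. With full foresight, the expected cost per cycle is at most $\Delta/4$.

Let $x$, $y$ and $x'$ be a controller's fractions of full charge at the start of a cycle, after its first period, and at its end. The value $y$ is chosen before the outcome is visible. So the expected cost of the cycle is at least
\[
\Delta\,\Ex\Big[\frac{y-x}{2}+\frac{1-y}{2}+x'\Big]\ge\frac{\Delta}{2}\,\Ex[1+x'-x].
\]
Summing over cycles, every controller loses at least $\Delta/(4N+8)$ per period in expectation. The worst-case guarantee of MPC is thus within a factor $4+8/N$ of the best possible.

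\subsection{A Terminal Constraint}\label{sec:terminal}
It is common to require each plan to end at a reference level $\Eref$. We show that this can cause a permanent loss in the HEMS of \cite{garifi18}. Let $\Emax=2\Eref$ and $E^{(0)}=\Eref$, let both power limits be $\Eref/\eta_c$, and use cycles of six periods with $T$ divisible by six. Choose prices with
\[
\kappa(0)<p<p'<\kappa(p),\qquad \bar c>\kappa(p').
\]
Phases 1 and 4 have strictly increasing prices $\cu_t$, and phases 2 and 5 have strictly decreasing prices $\cd_t$. All of these lie in $[p,p']$, and each $\cu_t$ is below each $\cd_{t'}$. These four phases have large loads. Phase 3 has only a load $\Eref/\eta_d$, and phase 6 has only solar power $\Eref/\eta_c$. Both have price $\bar c$.

The \emph{nominal} schedule serves the load in phase 3, stores the solar power in phase 6, and otherwise idles. Let the \emph{offset} be the state minus the nominal state. The terminal constraint requires a final offset of $\Eref$ in an open window and of $0$ in a closed one, in the terminology of Section~\ref{sec:converse}.

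Let $N\ge3$, and let the current offset be $0$ or $\Eref$. We claim that the unique optimal plan is nominal, except that it makes any required purchase at the first price $\cu_r$, or any required discharge at the first price $\cd_r$. To see this, drop the state limits and dualize the terminal constraint by valuing stored energy at $(\omega-\beta)/\eta_d$. Take $\omega=\kappa(\cu_r)$ if the offset must rise, $\omega=\cd_r$ if it must fall, and $\omega\in(p',\kappa(p))$ otherwise.

Since $\kappa(0)<\omega<\bar c$, the nominal action is the unique minimizer in phases 3 and 6. In all other periods except $r$, we have $c_t<\omega<\kappa(c_t)$, so idling is the unique minimizer. In period $r$ the required trade is a minimizer, and the terminal constraint fixes its size. This plan respects the state limits, which proves the claim. Once the windows reach $T$, the controller follows its last plan.

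As in Step 4 of Proposition~\ref{prop:converse}, the offset visits both $0$ and $\Eref$ in every cycle whose windows have full length. Each round trip costs at least $(\kappa(p)-p')\Eref/\eta_d$ more than the nominal schedule, for every $N\ge3$. As $p'$ approaches $p$, this is the entire cost of cycling half the battery once every six periods. Without the terminal constraint, Proposition~\ref{prop:main} applies to the same data.

\section{Conclusion}\label{sec:conclusion}
We have characterized the networks on which linear MPC of lossy storage is asymptotically optimal for all data. They are the bilateral networks, which include lossy transport models and, among DC power flow models, exactly the radial ones. On these networks a positive cost of battery use rules out simultaneous charging and discharging. The loss per period is at most $\Delta/N$ and is summable over $N$. On every other network, two batteries can make the controller incur a fixed loss per period at every horizon $N\ge4$.

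The counterexamples are worst-case constructions without self-discharge. They do not show how often such cycling occurs with measured data, which deserves an empirical study. The guarantees assume nonnegative prices, and they assume that only stored energy links the periods. Their extension to ramp limits and demand charges remains open.

\end{document}
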